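# On the largest contamination ratio for robust Bayesian estimation with truncated default priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Default priors for the $\gamma$-posterior are approximately unaffected by distant outliers, whatever the contamination ratio. We study how large that ratio can be before the quasi-posterior itself is biased. The model is $d$-variate normal, with standard deviations in $[1,R]$ and mean in a sufficiently large ball, and outliers lie beyond Mahalanobis distance $r\ge2$. Put $L=\log R/\log r$, and let $k=\lfloor dL\rfloor$ if $L\ge1$ and $k=0$ otherwise. We prove that no additive score has zero worst-case latent bias once the ratio exceeds the root of $\varepsilon=(1-\varepsilon)^{k+1}$. The bound is quantitative and requires neither smoothness nor equivariance. It is sharp as $r\to\infty$ with $d$ and $L$ fixed: below the root, we construct scores with zero bias, contamination-free default priors and efficiency tending to one. In the same limit, for $L\ge1$, the best-tuned $\gamma$-posterior has the same threshold with $dL$ in place of $\lfloor dL\rfloor$.

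## 1 Introduction

Minimum divergence methods protect an estimator from outliers by replacing the log-likelihood with another score. Two standard choices come from the density power divergence (Basu et al., 1998) and the $\gamma$-divergence (Jones et al., 2001). Fujisawa and Eguchi (2008) showed that the latter can have very small bias under heavy contamination, provided that the outliers overlap little with the model.

The same scores define quasi-posterior distributions (Bissiri et al., 2016; Ghosh and Basu, 2016; Nakagawa and Hashimoto, 2020a). Nakagawa and Hashimoto (2020b) studied reference and moment matching priors for the $\gamma$-posterior. They proved that these priors are approximately free of the contamination, with no restriction on its ratio. They left open posterior propriety, the choice of $\gamma$, and efficiency under heavy contamination.

The $\gamma$-score is nonnegative, so the $\gamma$-posterior is improper whenever the prior is. The simplest remedy is to truncate the default prior to a large compact set. We show that the width of this set limits the contamination ratio, for every score. The limit is the root $\varepsilon_k\in(0,1)$ of
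$$\varepsilon=(1-\varepsilon)^{k+1},$$
where $k$ counts how many times the covariance matrix can be stretched to reach an outlier without leaving the set. We construct scores that attain this limit asymptotically, and we find how close the $\gamma$-posterior comes to it.

Section 2 describes the framework and earlier results. Section 3 contains the bound and the construction. Section 4 treats the choice of $\gamma$.

## 2 Robust Bayesian estimation using scores

### 2.1 Framework of robustness

Let $f_\theta$ be the density of $N_d(\mu,\Sigma)$, and let $E_\theta$ be the expectation under it. Taking the smallest admissible standard deviation as the unit, we use the parameter space
$$\Theta=\{\theta=(\mu,\Sigma):\ |\mu|\le M,\ I\preceq\Sigma\preceq R^2I\},\qquad R>1.$$
For $r\ge2$, put $z_\theta(x)=\Sigma^{-1/2}(x-\mu)$ and $W_\theta=\{x:|z_\theta(x)|\le r\}$. Given $0<\varepsilon<1$, let $\mathcal G_\theta$ consist of the distributions
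$$g=(1-\varepsilon')f_\theta+\varepsilon'\delta,\qquad 0\le\varepsilon'\le\varepsilon,\quad \delta(W_\theta)=0. \tag{1}$$
Here $\delta$ is a probability measure and may be a point mass. In standardized units, the overlap of Fujisawa and Eguchi is
$$\nu=\Big\{\int e^{-\gamma_0|z_\theta|^2/2}\,d\delta\Big\}^{1/\gamma_0},\qquad\gamma_0>0,$$
and (1) implies $\nu\le e^{-r^2/2}$.

The distribution $g$ determines $\theta$ as soon as $(1-\varepsilon)P(\chi_d^2\le r^2)>1/2$. Indeed, the sets $W_\theta$ of two representations then share an open set, on which the two normal densities are proportional. Thus, for large $r$, identifiability permits any fixed ratio below $1/2$.

### 2.2 General Bayesian updating

A *score* is a real Borel function $q(x,\theta)$ with $\sup_{\theta,\theta'\in\Theta}E_\theta|q(X,\theta')|<\infty$. It may depend on $d,r,R,M,\varepsilon$, and it includes the learning rate. The quasi-posterior is proportional to $\pi(\theta)\exp\{\sum_{i=1}^nq(X_i,\theta)\}$. We write $q_\theta=q(\cdot,\theta)$ and
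$$D(\theta,\theta')=E_\theta(q_\theta-q_{\theta'}),\qquad \rho(\theta,\theta')=|\Sigma^{-1/2}(\mu'-\mu)|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|.$$

The suprema below run over $\theta\in\Theta$ and those $g\in\mathcal G_\theta$ for which the expectations exist. The *latent bias* $b(q)$ is the supremum of $\rho(\theta,\theta_g)$ over all maximizers $\theta_g\in\Theta$ of $E_gq_{\theta'}$. It is infinite if some $g$ has no maximizer. The *regret* is
$$\eta(q)=\sup_{\theta,g}\ \sup_{\theta'\in\Theta}E_g(q_{\theta'}-q_\theta).$$
Positive regret means that, for some $g$, the posterior odds of a wrong value against the true one grow exponentially in $n$, under every positive prior density. As a unit for the regret we use
$$\Delta(q)=D(\theta_-,\theta_+),\qquad \theta_\pm=(\pm Me_1,I).$$
Note that $b(q)=0$ implies $\eta(q)=0$ and $\Delta(q)>0$.

### 2.3 Default priors and previous works

Let $J=-E_g\partial\partial^\top q_\theta$, $J^{-1}=(J^{ij})$ and $g_{ijl}=E_g\partial_i\partial_j\partial_lq_\theta$. The reference prior of Giummolè et al. (2019) and the moment matching prior of Nakagawa and Hashimoto (2020b) satisfy
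$$\pi_{\rm ref}\propto(\det J)^{1/2},\qquad \partial_l\log\pi_{\rm mm}=-\frac12\sum_{i,j}g_{ijl}J^{ij}. \tag{2}$$
Up to a positive constant, the $\gamma$-score of the normal model is
$$q^{(\gamma)}(x,\theta)=(\det\Sigma)^{-\gamma/\{2(1+\gamma)\}}\,e^{-\gamma|z_\theta(x)|^2/2}. \tag{3}$$
For this score, Theorem 4 of Nakagawa and Hashimoto (2020b) states that $J$ and $g_{ijl}$ equal $1-\varepsilon'$ times their uncontaminated values, up to a remainder of order $\varepsilon'\nu^\gamma$. Their overlap is a supremum over the whole parameter space. In (1), outliers need only be far from the true distribution, so other members of the model may fit them.

Spurious global optima of the $\gamma$-divergence were found by Jones et al. (2001) and analysed by Kuchibhotla et al. (2019). Breakdown has been studied for classes of divergences (Roy et al., 2023, 2026) and for M-posteriors (Marusic et al., 2025). Fujisawa et al. (2026) bound the bias of Hölder posteriors by the overlap at the risk minimizer. Maronna's (1976) bound $1/(d+1)$ concerns the breakdown of monotone affine equivariant M-estimators. We know of no earlier determination of the best ratio for outlier rejection over all scores.

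## 3 Main results

Throughout, $\kappa=\varepsilon/(1-\varepsilon)$ and
$$L=\frac{\log R}{\log r},\qquad k=\begin{cases}\lfloor dL\rfloor,&L\ge1,\\0,&L<1.\end{cases}$$
For real $t\ge0$, let $\varepsilon_t\in(0,1)$ solve $\varepsilon=(1-\varepsilon)^{t+1}$. Then $\varepsilon>\varepsilon_t$ if and only if $\kappa>(1-\varepsilon)^t$.

### 3.1 Upper bound on the contamination ratio

**Theorem 1.** *Let $r\ge2$, $R>1$ and $\varepsilon_k<\varepsilon<1$. There is a constant $A$, depending only on $d,k,\varepsilon$, such that for $M\ge ArR$ every score satisfies*
$$\eta(q)\ge M^{-10}\Delta(q).$$
*In particular, no score has $b(q)=0$. If moreover $|q(x,\theta')-q(x,\theta)|\le\Lambda\rho(\theta,\theta')$ for all $x$ whenever $\rho(\theta,\theta')\le1$, then*
$$b(q)\ge\min\{1,\ M^{-10}\Delta(q)/\Lambda\}.$$

Thus, when $M$ and $\Lambda/\Delta(q)>0$ grow at most polynomially in $r$, the bias above $\varepsilon_k$ cannot be bounded by a positive power of the overlap $\nu$.

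The proof compares the expected score of a correct fit at different scales. To resist a tight cluster of outliers, its value at a large scale must be at least $\kappa$ times its value at a small scale. To avoid stretching towards outliers, it must fall by a factor $1-\varepsilon$ at each of $k$ stretches. The first comparison follows the idea of Huber's (1984) breakdown calculation for bounded losses. Summing optimality inequalities around a cycle is the method of cyclic monotonicity (Rochet, 1987), and mixture arguments are familiar in elicitability (Heinrich, 2014).

*Proof.* The last assertion follows from the first, since $\eta\le\Lambda b$ when $b\le1$.

Suppose that no $A$ works. Then there is a sequence of $(r,R,M,q)$, with fixed $d,k,\varepsilon$, such that $M/(rR)\to\infty$ and $\eta<M^{-10}\Delta$. Below, $C$ depends only on $d,k,\varepsilon$, and each $o(1)$ is uniform in $x$ and in the parameters.

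Put $T=(MrR)^{1/2}$, so that $rR=o(T)$ and $T=o(M)$. Call $\theta,\theta'$ *far* if $|\mu_1-\mu_1'|\ge T$. The supremum of $D$ over far pairs is finite and at least $\Delta>0$. Rescale $q$ so that this supremum is $1$. Then $\eta\le M^{-10}$. Taking $\varepsilon'=0$, and then $\varepsilon'=\varepsilon$ with a point mass, gives
$$D(\theta,\theta')\ge-\eta,\qquad \kappa\{q_{\theta'}(x)-q_\theta(x)\}\le D(\theta,\theta')+\frac{\eta}{1-\varepsilon}\quad(x\notin W_\theta). \tag{4}$$

*Step 1: far pairs.* Let $\theta,\theta'$ be far, and put $u=q_\theta-q_{\theta'}$. By (4),
$$u\ge-C\ \text{ off }W_\theta,\qquad u\le C\ \text{ off }W_{\theta'}. \tag{5}$$
The two sets are disjoint. Since $R^d\le r^{k+d}$, on $W_{\theta'}$ we have
$$f_\theta/f_{\theta'}\le R^d\exp\{r^2/2-(T/R-r)^2/2\}=o(1).$$
Therefore
$$E_\theta|u|=2E_\theta u^+-D(\theta,\theta')\le C+o(1)E_{\theta'}|u|.$$
Adding the symmetric inequality yields
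$$E_\theta|u|+E_{\theta'}|u|\le C,\qquad \int_{W_{\theta'}}|u|f_\theta+\int_{W_\theta}|u|f_{\theta'}=o(1). \tag{6}$$
Integrate the second inequality of (4) against $f_{\theta'}$ over the complement of $W_\theta$. By (6),
$$\kappa D(\theta',\theta)\le D(\theta,\theta')+o(1). \tag{7}$$

*Step 2: the score is nearly constant at outliers.* Let $\theta(t)$, $0\le t\le1$, be a $C^2$ path in $\Theta$ whose first two derivatives have Euclidean norm at most $1$. Suppose that $x\notin W_{\theta(t)}$ for all $t$. We claim that
$$|q_{\theta(1)}(x)-q_{\theta(0)}(x)|\le CM^{-3}. \tag{8}$$
Choose $\theta_*\in\{\theta_-,\theta_+\}$ far from the whole path. Put $N=\lceil M^7\rceil$, $f_i=f_{\theta(i/N)}$ and $u_i=q_{\theta(i/N)}-q_{\theta_*}$. Applying (4) in both directions to consecutive points gives
$$\kappa|q_{\theta(1)}(x)-q_{\theta(0)}(x)|\le\sum_{i=0}^{N-1}\int(f_{i+1}-f_i)(u_{i+1}-u_i)+CN\eta .$$
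By summation by parts, the sum equals
$$\int(f_N-f_{N-1})u_N-\int(f_1-f_0)u_0-\sum_{i=1}^{N-1}\int(f_{i+1}-2f_i+f_{i-1})u_i. \tag{9}$$
Since $\Sigma\succeq I$, for $j=1,2$ we have
$$|\partial_t^j\log f_{\theta(t)}|\le C(1+|z_{\theta(t)}|^2),\qquad |\partial_t^jf_{\theta(t)}|\le C(1+|z_{\theta(t)}|^4)f_{\theta(t)}.$$
On the ball of radius $2M$, these bounds give $|\partial_t^jf_{\theta(t)}|\le CM^4f_i$ for $|t-i/N|\le1/N$. That ball contains every $W_\theta$, so $|u_i|\le C$ outside it by (5). With (6), we obtain $\int|u_i||\partial_t^jf_{\theta(t)}|\le CM^4$ for these $t$. Hence (9) is at most $CM^4/N$, which proves (8).

Now let $x\notin W_\theta$. First shrink $\Sigma$ linearly to $I$. Next move $\mu$ directly away from $x$ until $|\mu|=M$. If $d\ge2$, continue along a shortest arc of this sphere to $-Mx/|x|$, or to $Me_1$ if $x=0$. The point $x$ remains an outlier throughout. The route splits into at most $CM^2$ paths covered by (8), so the score at $x$ changes by $o(1)$. For $d\ge2$ the endpoint depends only on $x$. For $d=1$ it is $\theta_-$ if $x>\mu$ and $\theta_+$ if $x<\mu$.

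If $d=1$ and $|x|<M-r$, put
$$q_0(x)=\tfrac12\{q_{\theta_-}(x)+q_{\theta_+}(x)\},\qquad c(x)=\tfrac12\{q_{\theta_-}(x)-q_{\theta_+}(x)\}.$$
In all other cases put $c(x)=0$, with $q_0(x)=q_{\theta_-}(x)$ for $x_1\ge0$ and $q_0(x)=q_{\theta_+}(x)$ for $x_1<0$. By (5), $|c|\le C$. Subtracting $q_0$ from the score changes neither $D$ nor (4), and afterwards
$$q_\theta(x)=\operatorname{sgn}(x_1-\mu_1)\,c(x)+o(1)\qquad(x\notin W_\theta). \tag{10}$$
Every $\theta$ has a far partner, so (5) and (10) also give $q\le C$ everywhere.

*Step 3: comparison of any two scales.* Define $h(\theta)=E_\theta q_\theta$ and $a_\pm(\theta)=h(\theta)\pm E_\theta c$. Let $\theta,\theta'$ be far with $\mu_1<\mu_1'$. By (6) and (10), $\int_{W_{\theta'}}|q_{\theta'}|f_\theta=o(1)$. Under $f_\theta$, the event $X_1<\mu_1'$ has probability $1-o(1)$. Thus $E_\theta q_{\theta'}=-E_\theta c+o(1)$. Together with the symmetric calculation, this gives
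$$D(\theta,\theta')=a_+(\theta)+o(1),\qquad D(\theta',\theta)=a_-(\theta')+o(1). \tag{11}$$
In particular, $|h|\le C$. Extend $h$ by zero to $|\mu|>M$.

Let $U$ be uniform on the ball of radius $M/2$, and put $\bar h(\Sigma)=Eh(U,\Sigma)$. For bounded measurable $\varphi$,
$$|E\varphi(U+y)-E\varphi(U)|\le C\|\varphi\|_\infty|y|/M. \tag{12}$$
Hence $Ea_\pm(U+y,\Sigma)=\bar h(\Sigma)\pm Ec(U)+o(1)$ for $|y|\le T$. Apply (7) and (11) to $\theta=(U,\Sigma)$ and each of $\theta'=(U\pm Te_1,I)$. On taking expectations and adding, the terms in $c$ cancel, leaving
$$\kappa\,\bar h(I)\le\bar h(\Sigma)+o(1)\qquad(I\preceq\Sigma\preceq R^2I). \tag{13}$$

*Step 4: one stretch.* Suppose that $I\preceq\Sigma$, that $\Sigma'=\Sigma+vv^\top\preceq R^2I$, and that $v^\top\Sigma^{-1}v=r^2-1$. We show that
$$\bar h(\Sigma')\le(1-\varepsilon)\bar h(\Sigma)+o(1). \tag{14}$$
To do so, we write the wider normal distribution as an exact mixture of contaminated narrower ones.

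Let $\xi\sim N(0,1)$ and $\xi'=\Phi^{-1}\big((\Phi(\xi)+\tfrac12)\bmod1\big)$, where $\Phi$ is the standard normal distribution function. Then $\xi'\sim N(0,1)$, and the two variables have opposite signs. The interval between them has normal probability $1/2$, so $|\xi-\xi'|\ge\sqrt{\pi/2}$.

Let $e$ be the unit vector along $\Sigma^{-1/2}v$, and let $Z^\perp$ be standard normal on $e^\perp$. Take $U,\xi,Z^\perp$ independent, and put
$$\theta'=(U,\Sigma'),\qquad\theta=(U+\xi v,\Sigma),\qquad Y=U+\Sigma^{1/2}(r\xi'e+Z^\perp).$$
Given $U$, the mixture of $f_\theta$ over $\xi$ is $f_{\theta'}$, and $Y$ also has density $f_{\theta'}$. Moreover $Y\notin W_\theta$, because $r\ge2$ and
$$|z_\theta(Y)|\ge r|\xi'|+\sqrt{r^2-1}\,|\xi|\ge\sqrt{\pi(r^2-1)/2}>r.$$
Whenever $\theta\in\Theta$, (4) therefore gives
$$(1-\varepsilon)E_\theta q_{\theta'}+\varepsilon q_{\theta'}(Y)\le(1-\varepsilon)h(\theta)+\varepsilon q_\theta(Y)+\eta .$$
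The left side has expectation $\bar h(\Sigma')$. On the event $\theta\notin\Theta$ it is at most $C$, and this event has probability $o(1)$ since $|v|\le R$.

On the right, $Eh(\theta)=\bar h(\Sigma)+o(1)$ by (12). For $d\ge2$, (10) gives $q_\theta(Y)=o(1)$. For $d=1$, it gives $q_\theta(Y)=\operatorname{sgn}(Y-U)c(Y)+o(1)$. Since $Y-U$ is symmetric and independent of $U$, (12) shows that this term has expectation $o(1)$. This proves (14).

*Step 5: conclusion.* Appendix A.1 provides matrices $I=\Sigma_0,\dots,\Sigma_k$ whose consecutive pairs satisfy the hypotheses of Step 4. By (13) and (14),
$$\kappa\,\bar h(I)\le(1-\varepsilon)^k\,\bar h(I)+o(1).$$
Since $\kappa>(1-\varepsilon)^k$, we have $\bar h(I)\le o(1)$.

For $|\mu|\le M/2$, both $a_+$ and $a_-$ are at least $-o(1)$ by (4) and (11), and their sum is $2h$. The events $U_1\le-M/4$ and $U_1\ge M/4$ have fixed positive probability. Hence there are parameters $\theta^{(1)}$ and $\theta^{(2)}$, one in each of these regions, at which both $a_\pm$ are $o(1)$.

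Take any far pair with $\mu_1<\mu_1'$. If $\mu_1'\ge0$, apply (7) and (11) to $\theta^{(1)},\theta'$ to get $a_-(\theta')\le o(1)$. Otherwise apply them to $\theta,\theta^{(2)}$ to get $a_+(\theta)\le o(1)$. So one of $D(\theta,\theta')$ and $D(\theta',\theta)$ is at most $o(1)$, and by (7) both are. This contradicts the normalization that their supremum is $1$. ∎

**Example 1.** Let the standard deviations range from $0.01$ to $100$, and let outliers lie more than six standard deviations away. Then $L\approx5.14$. If the range of the mean is wide enough, no score has zero latent bias at ratio $0.23$ for $d=1$, or at ratio $0.055$ for $d=10$.

### 3.2 Optimal scores and their objective priors

Let $\mathcal I(\theta)$ denote the Fisher information.

**Theorem 2.** *Fix $d$, $L>0$ and $0<\varepsilon<\varepsilon_k$, and let $R=r^L$. For all sufficiently large $r$ there is a bounded score $q$, of class $C^5$ in $\theta$ and independent of $M$, with the following properties for every $\theta\in\Theta$ and every $g$ in (1).*

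*(i) The true $\theta$ is the unique maximizer of $E_gq_{\theta'}$ over $\Theta$. Thus $b(q)=0$.*

*(ii) At $\theta$, the quantities $J$ and $g_{ijl}$ are exactly $1-\varepsilon'$ times their uncontaminated values. In the coordinates $(\mu,\Sigma)$, both priors in (2) exist and are positive continuous functions of $\det\Sigma$, free of $\varepsilon'$ and $\delta$. Under either prior on $\Theta$, the quasi-posterior is proper and almost surely concentrates at $\theta$ as $n\to\infty$.*

*(iii) In the Loewner order, the sandwich matrix $J^{-1}E_g(\partial q_\theta\,\partial^\top q_\theta)J^{-1}$ lies within factors $1\pm O(1/\log r)$ of $\{(1-\varepsilon')\mathcal I(\theta)\}^{-1}$.*

The last matrix is the asymptotic covariance of the maximum likelihood estimator computed from the clean observations alone. The score we construct is a compactly supported analogue of (3), in which $\gamma$ varies with $\det\Sigma$.

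*Proof.* Put $\ell=\log r$. Choose a smooth function $\psi$ whose derivative is positive and $1$-periodic, such that $\lambda=\psi(1)-\psi(0)$ satisfies
$$\psi(dL)-\psi(0)<\log(1/\kappa),\qquad e^{-\lambda}<1-\varepsilon\ \text{ if }L\ge1. \tag{15}$$
If $L<1$, then $\kappa<1$, and a linear function with small slope will do. If $L\ge1$, then $\kappa<(1-\varepsilon)^k$, so some $\lambda$ has $e^{-\lambda}<1-\varepsilon$ and $k\lambda<\log(1/\kappa)$. We then make $\psi'$ sufficiently small on $[0,dL-k]$. Constants below may depend on $d,L,\varepsilon,\psi$.

Let $K(y)=(1-y/12)_+^6$. We have $K(0)=1$, $K'(0)=-1/2$ and $K(y)\le e^{-y/2}$. For positive definite $V$, define
$$s(V)=\frac{\log\det V}{2\ell},\qquad G(x;\mu,V)=e^{-\psi(s(V))}K\{(x-\mu)^\top V^{-1}(x-\mu)\}.$$

*Step 1: clean data.* For any normal $f_\theta$, we maximize $E_\theta G(X;\mu',V')$. The function $K$ is a mixture of indicators of intervals $[0,y]$. Among ellipsoids of a given volume, the level set of $f_\theta$ uniquely has the largest probability. Thus, for fixed $\det V'$, the unique optimum has $\mu'=\mu$ and $V'=\Sigma/\gamma$ for some $\gamma>0$. This type of argument is standard for S-functionals (Davies, 1987).

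For standard normal $Z$, put
$$F(\gamma)=EK(\gamma|Z|^2),\qquad\beta(\gamma)=-\frac{2\gamma F'(\gamma)}{d\,F(\gamma)}.$$
The logarithm of the remaining objective is $\log F(\gamma)-\psi(s(\Sigma/\gamma))$. Its derivative in $\log\gamma$ is
$$\frac d2\Big\{\frac{\psi'(s(\Sigma/\gamma))}{\ell}-\beta(\gamma)\Big\}. \tag{16}$$
Near zero, $\beta(\gamma)=\gamma+O(\gamma^2)$ and $\gamma\beta'(\gamma)/\beta(\gamma)=1+O(\gamma)$. Fix $\gamma_1$ so that the latter is at least $1/2$ on $(0,\gamma_1]$. The function $\beta$ is positive, and it tends to $1$ at infinity because
$$\gamma^{d/2}F(\gamma)=(2\pi)^{-d/2}\int K(|y|^2)e^{-|y|^2/(2\gamma)}dy.$$
Hence (16) is negative on $[\gamma_1,\infty)$ for large $r$.

The derivative of $\log\psi'(s(\Sigma/\gamma))$ in $\log\gamma$ is $O(1/\ell)$. So (16) changes sign exactly once, from positive to negative, at a point $\gamma(\Sigma)\asymp1/\ell$. By the implicit function theorem, $\log\gamma(\Sigma)$ is a smooth function of $s(\Sigma)$ with bounded derivative. Define
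$$V_\theta=\Sigma/\gamma(\Sigma),\qquad q(x,\theta)=G(x;\mu,V_\theta),\qquad w_\theta=e^{-\psi(s(V_\theta))}.$$
The equation $\beta(\gamma)=\psi'(s(V_\theta))/\ell$ recovers $\gamma(\Sigma)$, and hence $\Sigma$, from $V_\theta$. Therefore $D(\theta,\theta')>0$ for $\theta'\ne\theta$. Uniformly on $\Theta$,
$$s(\Sigma)\in[0,dL],\qquad s(V_\theta)=s(\Sigma)+o(1),\qquad h(\theta):=E_\theta q_\theta=w_\theta\{1+o(1)\}.$$

*Step 2: competitors that reach an outlier.* Let
$$B_{\theta'}=\{x:(x-\mu')^\top V_{\theta'}^{-1}(x-\mu')\le\ell^2\}.$$
We claim that, for large $r$,
$$B_{\theta'}\not\subset W_\theta\quad\Longrightarrow\quad E_gq_{\theta'}<(1-\varepsilon')h(\theta)\le E_gq_\theta. \tag{17}$$
Put $p=E_\theta q_{\theta'}/w_{\theta'}\le1$. Since $0\le q_{\theta'}\le w_{\theta'}$, it suffices to show $w_{\theta'}(p+\kappa)<h(\theta)$. By (15), there is a fixed $p_0>0$ with
$$(p_0+\kappa)e^{-\psi(0)}<e^{-\psi(dL)}.$$
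This settles the case $p\le p_0$.

Suppose that $p>p_0$. Work in the coordinates $z_\theta$, and put $\tilde V=\Sigma^{-1/2}V_{\theta'}\Sigma^{-1/2}$. Using $K(y)\le e^{-y/2}$ and integrating along an eigenvector, we see that every eigenvalue of $\tilde V$ is at least $p^2>p_0^2$.

Outside $B_{\theta'}$ the kernel is at most $e^{-\ell^2/2}$. Hence $B_{\theta'}$ has $f_\theta$-probability at least $p_0/2$, and so it meets a ball of fixed radius about the origin. It also contains a point of norm greater than $r$. The largest eigenvalue of $\tilde V$ is therefore at least $r^2/(C\ell^2)$.

If $L<1$ this is impossible, since $\tilde V\preceq C\ell R^2I$. If $L\ge1$, the eigenvalue bounds give $s(V_{\theta'})\ge s(\Sigma)+1-o(1)$. Then, by (15),
$$w_{\theta'}(p+\kappa)\le\frac{e^{-\lambda}+o(1)}{1-\varepsilon}\,h(\theta)<h(\theta).$$
This proves (17).

If instead $B_{\theta'}\subset W_\theta$, then $q_{\theta'}$ vanishes off $W_\theta$, as $\ell^2\ge12$. Step 1 then gives $E_gq_{\theta'}<E_gq_\theta$ for $\theta'\ne\theta$. This proves (i).

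*Step 3: priors and efficiency.* The support of $q_\theta$ has Mahalanobis radius $O(\sqrt\ell)$. Thus $q_{\theta'}$ vanishes off $W_\theta$ for all $\theta'$ near $\theta$, and $\delta$ contributes nothing to any expected derivative at $\theta$.

Differentiating $E_\theta\partial q_\theta=0$ gives $J=(1-\varepsilon')E_\theta(\partial q_\theta\,\partial^\top\log f_\theta)$. Appendix A.2 shows that, in standardized coordinates,
$$\partial q_\theta=w_\theta\gamma(\Sigma)\big\{\partial\log f_\theta+O\big((1+|z_\theta|^4)/\ell\big)\big\}. \tag{18}$$
This proves (iii) and the positive definiteness of $J$.

The score is invariant under volume-preserving affine maps of the data. These maps act affinely on $(\mu,\Sigma)$ with unit absolute Jacobian, and transitively on each level set of $\det\Sigma$. Hence $\pi_{\rm ref}$ depends only on $\det\Sigma$. The right side of the moment matching equation in (2) is an invariant one-form. At $\mu=0$ and $\Sigma\propto I$, orthogonal invariance makes it a multiple of $\mathrm d\log\det\Sigma$. It is therefore everywhere a continuous function of $\det\Sigma$ times $\mathrm d\log\det\Sigma$. Such a form is exact, so $\pi_{\rm mm}$ exists.

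Both priors are proper and have full support on the compact set $\Theta$. The score is bounded and continuous in $\theta$. The uniform law of large numbers and (i) now give posterior concentration. ∎

**Corollary 1.** *Fix $d$ and $L>0$. Let $r\to\infty$ with $R=r^L$ and $M/(rR)\to\infty$. The supremum of the ratios $\varepsilon$ for which some score has $b(q)=0$ converges to $\varepsilon_k$.*

The same threshold applies to the regret when the support condition in (1) is replaced by $\nu\le e^{-r^2/2}$. This enlarges $\mathcal G_\theta$, so Theorem 1 still holds. Conversely, Markov's inequality gives $\delta(|z_\theta|\le r/2)\le e^{-3\gamma_0r^2/8}$, and the proof of Theorem 2(i) is unchanged if $W_\theta$ has radius $r/2$. The constructed score therefore has regret $O(e^{-3\gamma_0r^2/8})$.

**Example 2.** The limiting threshold is $1/2$ for $L<1$, in every dimension. At $L=1$ it drops to $\varepsilon_d$. This equals $(3-\sqrt5)/2$ for $d=1$, and it is asymptotic to $(\log d)/d$ for large $d$. Some values follow.

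| $k$ | 0 | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $\varepsilon_k$ | 0.500 | 0.382 | 0.318 | 0.276 | 0.222 | 0.156 | 0.033 |

## 4 Selection of tuning parameters

We now determine the threshold of the $\gamma$-posterior itself.

**Theorem 3.** *Fix $d$, $L\ge1$ and $0<\varepsilon<1$. Let $R=r^L$ and $M\ge2rR$.*

*(i) If $\varepsilon<\varepsilon_{dL}$, choose*
$$\frac{\gamma}{1+\gamma}=\frac{\lambda}{\log r},\qquad \log\frac1{1-\varepsilon}<\lambda<\frac1{dL}\log\frac{1-\varepsilon}{\varepsilon}, \tag{19}$$
*with $\lambda$ fixed. Then $b(q^{(\gamma)})=O(\gamma^{-1/2}e^{-\gamma r^2/16})$ as $r\to\infty$.*

*(ii) If $\varepsilon>\varepsilon_{dL}$, then for all sufficiently large $r$ we have $b(q^{(\gamma)})>1/2$ for every $\gamma>0$.*

*Proof.* (i) In Steps 1 and 2 of the preceding proof, take $K(y)=e^{-y/2}$ and $\psi(s)=\lambda s$. Then $\beta(\gamma)=\gamma/(1+\gamma)$, the resulting score is proportional to (3), and (19) gives (15). The proof of (17) did not use compact support. So every maximizer $\theta'$ has $B_{\theta'}\subset W_\theta$, whence $D(\theta,\theta')\le Ce^{-\ell^2/2}$.

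Standardize $\theta$ to $(0,I)$, and let $\tau_i$ be the eigenvalues of $\Sigma'$. Gaussian integration gives
$$\log\frac{h(\theta)}{E_\theta q_{\theta'}}=\frac12\sum_{i=1}^d\Big\{\log\frac{\tau_i+\gamma}{1+\gamma}-\frac{\log\tau_i}{1+\gamma}\Big\}+\frac\gamma2\,\mu'^\top(\Sigma'+\gamma I)^{-1}\mu'.$$
Each term in braces is convex in $\log\tau_i$, with minimum zero at $\tau_i=1$ and second derivative $\gamma\tau_i/(\tau_i+\gamma)^2$. Since $h\asymp1$ on $\Theta$,
$$D(\theta,\theta')\ge C^{-1}\gamma\min\{1,\rho(\theta,\theta')^2\}.$$
Thus $\rho(\theta,\theta')\to0$ uniformly, and $|z_{\theta'}|\ge r/2$ off $W_\theta$. This improves the upper bound to $D(\theta,\theta')\le Ce^{-\gamma r^2/8}$, and (i) follows.

(ii) Put $a=\gamma/(1+\gamma)$ and $\lambda=a\ell$, so that the determinant factor in (3) is $e^{-\lambda s(\Sigma)}$. Contaminate $f_\theta$ with mass $\varepsilon$ at a point $x$ with $|z_\theta(x)|=2r$. If $\rho(\theta,\theta')\le1/2$, then $|z_{\theta'}(x)|\ge r$ and $\det\Sigma'\ge2^{-d}\det\Sigma$. Also $E_\theta q^{(\gamma)}_{\theta'}\le E_\theta q^{(\gamma)}_\theta$ by the formula in (i), which holds for all $\gamma>0$. Hence
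$$E_gq^{(\gamma)}_{\theta'}\le e^{-\lambda s(\Sigma)}Q,\qquad Q=1-\varepsilon+\varepsilon2^{ad}e^{-\gamma r^2/2}.$$

For $\theta=(0,R^2I)$ and $x=2rRe_1$, the competitor $(x,I)$ has expected score at least $\varepsilon$. For $\theta=(0,I)$ and $x=2re_1$, the competitor $(0,\operatorname{diag}(r^2,1,\dots,1))$ has expected score at least $e^{-\lambda-(d+4)\gamma/2}$, by Jensen's inequality. So $b(q^{(\gamma)})\le1/2$ requires
$$\varepsilon\le e^{-\lambda dL}Q,\qquad e^{-\lambda-(d+4)\gamma/2}\le Q. \tag{20}$$

Suppose that (20) holds along a sequence $r\to\infty$, and pass to a subsequence with $\lambda\to\lambda_*\in[0,\infty]$. If $\lambda_*>0$, then $Q\to1-\varepsilon$. The first inequality forces $\lambda_*<\infty$, so $\gamma\to0$. Together the inequalities give $\varepsilon\le(1-\varepsilon)^{dL+1}$, a contradiction. If $\lambda_*=0$, then $\gamma\ell\to0$. The second inequality gives $\min\{1,\gamma r^2\}\le C\gamma\ell$, which is false for large $r$. ∎

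For $L\ge1$, the $\gamma$-posterior therefore reaches the threshold of Corollary 1 exactly when $dL$ is an integer. Otherwise the score of Theorem 2 tolerates strictly more contamination. For $d=1$ and $L=1.9$, the two thresholds are $0.323$ and $0.382$. As $\varepsilon$ increases to $\varepsilon_{dL}$, the interval in (19) shrinks to the single choice
$$\frac{\gamma}{1+\gamma}=\frac{-\log(1-\varepsilon_{dL})}{\log r}.$$

## 5 Concluding remarks

A default prior can be free of the contamination ratio while its quasi-posterior is not. In the normal model with a wide range of means, the range of scales imposes the limit $\varepsilon_k$ on exact outlier rejection by any additive score. This limit is attained as outliers become distant, and a suitably tuned $\gamma$-posterior misses it only by the rounding of $dL$.

Theorem 1 holds for every $r\ge2$, but it does not assert breakdown: it leaves room for polynomially small bias above $\varepsilon_k$. Its exponent $10$ has not been optimized. Theorems 2 and 3 are asymptotic, and their proofs involve errors of order $\log\log r/\log r$. The exact threshold for moderate $r$ remains open.

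## Appendix

### A.1 A chain of covariance matrices

There is nothing to prove if $k=0$, so let $L\ge1$. We construct $\Sigma_0,\dots,\Sigma_k$ by positive rank-one updates, so that $\Sigma_j$ has eigenvalues $r^{2y_i(j)}$, where
$$y_i(j)=\min\{L,\ (j-(i-1)L)_+\},\qquad i=1,\dots,d.$$
Then $\Sigma_0=I$, $I\preceq\Sigma_j\preceq R^2I$ and $\det\Sigma_j=r^{2j}$. The identity $\det(\Sigma+vv^\top)=(1+v^\top\Sigma^{-1}v)\det\Sigma$ gives $v^\top\Sigma_j^{-1}v=r^2-1$ for each update, as required.

Since $L\ge1$, the interval $(j,j+1)$ contains at most one multiple of $L$. If it contains none, only one eigenvalue increases, and we take $v$ along its eigenvector.

Otherwise a pair of eigenvalues $(\tau,1)$ must become $(\tau_1,\tau_2)$, where $1\le\tau_2\le\tau\le\tau_1$ because $L\ge1$. This is a case of the classical converse to eigenvalue interlacing, which we verify directly. In the corresponding plane, take $|v|^2=\tau_1+\tau_2-\tau-1$, which gives the correct trace. As $v$ rotates, the determinant of $\operatorname{diag}(\tau,1)+vv^\top$ takes every value between $\tau_1+\tau_2-1$ and $\tau(\tau_1+\tau_2-\tau)$. This interval contains $\tau_1\tau_2$, since $(\tau_1-1)(\tau_2-1)\ge0$ and $(\tau_1-\tau)(\tau-\tau_2)\ge0$.

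### A.2 Derivatives of the score

Let a dot denote differentiation in the direction $\dot\mu=\Sigma^{1/2}m$, $\dot\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$, where $S$ is symmetric and $|m|+\|S\|\le1$. Write $z=z_\theta(x)$ and $\gamma=\gamma(\Sigma)$.

The derivative of $s(\Sigma)$ is $\operatorname{tr}S/(2\ell)$, so $\dot\gamma/\gamma=O(1/\ell)$. Since (16) vanishes at $\gamma$,
$$\frac{\dot w_\theta}{w_\theta}=-\frac{\beta(\gamma)}2\Big(\operatorname{tr}S-d\,\frac{\dot\gamma}\gamma\Big)=-\frac\gamma2\{\operatorname{tr}S+O(1/\ell)\}.$$
Differentiating $q_\theta=w_\theta K(\gamma|z|^2)$ gives
$$\frac{\dot q_\theta}{w_\theta\gamma}=-\frac12K(\gamma|z|^2)\{\operatorname{tr}S+O(1/\ell)\}-K'(\gamma|z|^2)\{2m^\top z+z^\top Sz+O(|z|^2/\ell)\}.$$
Uniformly for $y\ge0$, we have $K(y)=1+O(y)$ and $K'(y)=-1/2+O(y)$. The right side therefore equals
$$m^\top z+\tfrac12(z^\top Sz-\operatorname{tr}S)+O\big((1+|z|^4)/\ell\big).$$
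The first two terms form the derivative of $\log f_\theta$, which proves (18).
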